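\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Pf}{\Pi_{\mathrm{fast}}}
\newcommand{\Pmax}{\Pi_{\mathrm{slow}}^{\max}}
\newcommand{\Pmin}{\Pi_{\mathrm{slow}}^{\min}}

\title{On the minimum-time control of planar entry-exit processes:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Borsotti, Kuehn and Sensi on the minimum-time control of planar fast-slow systems whose orbits alternate between heteroclinic fast flows and entry-exit processes. The control is a factor in the slow drift, confined between two positive constants. We make explicit two assumptions that the statement needs: the vector field is $C^1$, and the exit points exist.

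First, one Gronwall estimate for each timescale compares any fixed number of oscillations with their singular limit, uniformly in the control. Second, in a logarithmic variable each entry-exit process is a graph, and two consecutive graphs that meet can be spliced into a faster one. Hence optimal strategies spiral outward. It follows that every reachable target has an optimal strategy, without the lower bound on durations assumed in the original theorem. Finally, the same picture shows that these strategies remain optimal for small $\eps>0$, up to errors $\OO(\eps|\log\eps|)$ in the time and in the target.
\end{abstract}

\section{Introduction}

In many fast-slow models of epidemics and of predation, short outbreaks are separated by long periods during which one population is almost absent. During such a period the orbit drifts along an invariant line, which first attracts and then repels it, and it departs once the repulsion has made up for the attraction. This is an \emph{entry-exit process} \cite{Benoit,DMS}. Borsotti, Kuehn and Sensi \cite{BKS} asked how the speed of the drift should be controlled to produce an outbreak of a given size as early as possible. The aim of this note is to give a simpler proof of their main result.

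The system is
\begin{equation}\label{eq:model}
\dot y=\eps u(t)\,g(y,z,\eps)+z\,h(y,z,\eps),\qquad \dot z=z\,f(y,z,\eps).
\end{equation}
It evolves in a region $\Delta\subset\mathbb R\times[0,+\infty)$ that projects onto an interval $Y$ of the $y$-axis. A prime is a derivative in the slow time $\tau=\eps t$. We write $U(\tau)=u(t)$, $Y_\pm=\{y\in Y:\pm y>0\}$, and
\[
f_0(y)=f(y,0,0),\qquad g_0(y)=g(y,0,0),\qquad F(y)=\int_0^y\frac{f_0}{g_0},\qquad \delta=\eps|\log\eps|.
\]

The limit $\eps\to0$ has the same meaning as in \cite{BKS}. A \emph{process} with entry point $a\in Y_-$ is a solution of
\begin{equation}\label{eq:limit}
y'=U(\tau)\,g_0(y),\qquad w'=f_0(y),
\end{equation}
followed from $(a,0)$ until it returns to $\{w=0\}$, at the exit point $b$, after a time $\tau_E$. Since $y$ is an increasing bi-Lipschitz function of $\tau$, we may equally prescribe $U$ as a function of $y$. The process is then the graph of $W(y)=\int_a^y f_0/(Ug_0)$, and
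\begin{equation}\label{eq:process}
\int_0^{\tau_E}f_0(y(\tau))\dd\tau=\int_a^b\frac{f_0(y)}{U(y)g_0(y)}\dd y=0,
\qquad \tau_E=\int_a^b\frac{\dd y}{U(y)g_0(y)}.
\end{equation}
A \emph{strategy} from $y_\infty\in Y_-$ is a chain of $n\ge1$ processes whose entry and exit points satisfy $a_1=y_\infty$ and $a_{k+1}=\Pf(b_k)$, with $\Pf$ as in (c) below. Its \emph{time} is the sum of their durations. It \emph{reaches} $\hat z$ if the fast orbit leaving $b_n$ meets $\{z=\hat z\}$.

\begin{theorem}[{cf.\ \cite[Theorem 1]{BKS}}]\label{thm:main}
Assume that:
\begin{enumerate}[(a)]
\item the controls are measurable, with values in a fixed interval $[u_m,u_M]$, $0<u_m<u_M$;
\item $f,g,h$ are $C^1$ on an open subset of $\mathbb R^3$, with $\operatorname{sign}f_0(y)=\operatorname{sign}y$ and $g_0(y)>0$ for $y\in Y$;
\item for $\eps=0$, the orbits in $\{z>0\}$ are heteroclinic from $Y_+$ to $Y_-$ and define a map $\Pf\colon Y_+\to Y_-$;
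\item exit points exist: for each $a\in Y_-$ there is $b\in Y_+$ with $u_mF(b)=u_MF(a)$.
\end{enumerate}
Fix a target $\hat z>0$ and an initial point $(y_0,z_0)\in\Delta$ with $z_0>0$, and let $y_\infty$ be the endpoint of its fast orbit. Then the following hold, with all estimates uniform in the control.
\begin{enumerate}[(i)]
\item For each $n$ and all sufficiently small $\eps$, the orbit of \eqref{eq:model} performs an initial fast flow and then, $n$ times, a slow passage in $\{z\le\eps^2\}$ followed by a fast flow. Each fast flow takes slow time $\OO(\delta)$ and, regardless of $u$, is $\OO(\delta)$-close to an orbit with $\eps=0$. The entry and exit points and times are $\OO(\delta)$-close to those of the strategy generated by $U$.

\item An orbit that enters $\{z\le\eps^2\}$ at a given $a\in Y_-$ leaves it after slow time $\tau_E+\OO(\eps)$, at $y=b+\OO(\eps)$, where $\tau_E>0$ and $b>0$ solve \eqref{eq:process}. The largest exit point $b=\Pmax(a)$ is produced by
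\begin{equation}\label{eq:max}
U(y)=u_m\ \text{ for }y<0,\qquad U(y)=u_M\ \text{ for }y>0.
\end{equation}
Exchanging $u_m$ and $u_M$ produces the smallest one, $\Pmin(a)$.

\item For each $a\in Y_-$ and $b\in[\Pmin(a),\Pmax(a)]$ there is a fastest process from $a$ to $b$. On a set $\Phi\subset[a,b]$ of positive measure, all fastest controls agree almost everywhere and take values in $\{u_m,u_M\}$. Outside $\Phi$ they may take any values in $[u_m,u_M]$ that give the exit point $b$.

\item Some strategy reaches $\hat z$ if and only if the iteration of $\Pf\circ\Pmax$ from $y_\infty$ does. In that case the iteration uses the least possible number $N$ of processes, and $1\le N<+\infty$.

\item Suppose that $\hat z$ can be reached. Then a strategy of least time exists
\begin{enumerate}[1.]
\item among those that reach $\hat z$ with at most $M$ processes, for every $M\ge N$;
\item among all those that reach $\hat z$.
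\end{enumerate}
Each process of such a strategy is a fastest one in the sense of (iii).

\item Let $T$ be the least time in (v).1 or (v).2. There is $C>0$ such that, for small $\eps$, the optimal control applied to \eqref{eq:model} achieves $z\ge\hat z-C\delta$ by slow time $T+C\delta$. Conversely, unless the initial fast orbit already meets $\{z=\hat z\}$, no control achieves $z\ge\hat z+C\delta$ before slow time $T-C\delta$ (with at most $M$ slow passages, in the case of (v).1).
\end{enumerate}
\end{theorem}

The statement differs from that of \cite{BKS} in three respects. First, we read ``differentiable'' as $C^1$, and we list (d), which only says that the map $\Pmax\colon Y_-\to Y_+$ used there is defined. Part (ii) fails if either is dropped (Appendix \ref{app}). Second, (i) and (vi) are worded informally there, and we have quantified them. The error count given there for (vi) corresponds to (i) and the first half of (vi); we also prove the comparison with all other controls. Third, part (v).2 of \cite{BKS} assumes that nearly optimal strategies contain no process shorter than some $\tau_{\min}>0$. We do not need this assumption.

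\subsection{The idea of the proof}

Cut the phase plane along the line $z=\eps^2$. Above it, measure time by $\int z\dd t$. Below it, replace $z$ by $w=\eps\log(z/\eps^2)$. On each side the orbit becomes a small perturbation of an arc that meets the horizontal axis transversally at both ends, so Gronwall's inequality suffices. No slow manifold theory and no separate transition region are needed.

The optimization rests on two remarks. The integrals over $[a,b]$ in \eqref{eq:process} are linear in $1/U$, so we can pass to weak limits directly. This replaces the continuity of the minimal exit time, the compactness of state-dependent spaces of strategies, and the semicontinuity argument used in \cite{BKS}. Moreover, a fastest path never crosses itself, and in the plane this forces it to spiral outward. This replaces the assumption on $\tau_{\min}$.

\subsection{Related works}

The only earlier proof of Theorem \ref{thm:main} known to us is that of \cite{BKS}, which treats a toy model in detail and then sketches the general case. We keep its monotonicity argument for (iv), and its remark that a lower bound on durations reduces (v).2 to (v).1. Lemma 4 of \cite{BKS} obtains such a bound for the toy model by a shortcut that relies on explicit exit times; our Lemma \ref{lem:spiral} finds a shortcut in general by intersecting two graphs. Our proof of (iii) is the argument of the Neyman--Pearson lemma \cite{NP}. It is the multiplier argument of \cite[Theorem 2]{BKS}, arranged so that the multiplier is constructed and the extreme exit points are included.

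The entry-exit relation goes back to Beno\^it \cite{Benoit}. Logarithmic variables are standard in its study: see De Maesschalck and Schecter \cite{DMS}, Hsu \cite{Hsu}, who uses $\eps\log(1/z)$, and \cite[Section 5]{BKS}. Dividing the fast field by $z$ is also a standard device. Ai and Sadhu \cite{AS} gave an elementary proof of the autonomous relation, and Hsu and Wolkowicz \cite{HW} studied \eqref{eq:model} without control. The trapping argument in Section \ref{sec:eps} is the one used in Poincar\'e--Bendixson theory \cite{Bendixson}. Apart from textbook facts, we quote only Filippov's existence theorem, and only for the converse in (vi).

\subsection{Outline of the paper}

Section \ref{sec:multi} treats the two timescales and proves (i) and (ii). Section \ref{sec:control} proves (iii)--(vi) in that order. Appendix \ref{app} contains two examples concerning the assumptions.

\section{Multi-timescale analysis}\label{sec:multi}

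\subsection{Fast formulation}

Put $\xi=(y,z)$ and $X(\xi)=(h(\xi,0),f(\xi,0))$. On compact sets, \eqref{eq:model} reads
\begin{equation}\label{eq:fast}
\dot\xi=zX(\xi)+\OO(\eps).
\end{equation}
For $\eps=0$, its orbits in $\{z>0\}$ are integral curves of $X$ in the time $s=\int z\dd t$. Along a heteroclinic orbit $s$ has finite range, because $z$ decays exponentially at both ends. So the fast orbit leaving $b\in Y_+$ is an arc $\gamma_b(s)$, $0\le s\le S(b)$, of the integral curve of $X$ through $(b,0)$. It is transversal to the axis at both ends, since $f_0\ne0$ there. Let $H(b)$ be its greatest height. A strategy reaches $\hat z$ exactly when $H(b_n)\ge\hat z$.

\begin{lemma}\label{lem:maps}
The functions $S$, $\Pf$ and $H$ are continuous, $\Pf$ is strictly decreasing, and $H$ is nondecreasing.
\end{lemma}

\begin{proof}
Continuity follows from transversality and continuous dependence on initial data. If $0<b<\tilde b$, then $\gamma_b$ enters the region bounded by $\gamma_{\tilde b}$ and the axis. By uniqueness it cannot meet $\gamma_{\tilde b}$, endpoints included. Hence $\Pf(b)>\Pf(\tilde b)$ and $H(b)\le H(\tilde b)$.
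\end{proof}

\begin{lemma}\label{lem:fast}
Let $b$ range over a compact subset of $Y_+$, and let $0\le s_0<S(b)$. Suppose that an orbit of \eqref{eq:model} has $\xi(0)=\gamma_b(s_0)+\OO(\delta)$ and $z(0)\ge\eps^2$. Then it stays above the line $z=\eps^2$ until it comes down to it at a time $t=\OO(|\log\eps|)$, with $y=\Pf(b)+\OO(\delta)$. This piece of orbit is at Hausdorff distance $\OO(\delta)$ from $\gamma_b([s_0,S(b)])$.
\end{lemma}

\begin{proof}
Write $\gamma=\gamma_b$ and $S=S(b)$, and prolong $\gamma$ slightly below the axis. By compactness there are $\eta,c>0$, independent of $b$, such that along $\gamma$
\[
f\ge2c\ \text{ on }[0,\eta],\qquad z\ge2c\ \text{ on }[\eta,S-\eta],\qquad f\le-2c\ \text{ on }[S-\eta,S+\eta].
\]
Set $s(t)=s_0+\int_0^tz$, so that $\frac{\mathrm d}{\mathrm dt}\gamma(s(t))=z(t)X(\gamma(s(t)))$. Let $L$ be a Lipschitz constant of $X$ on a compact neighborhood of the arcs. Subtracting from \eqref{eq:fast} and applying Gronwall's inequality, we get
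\begin{equation}\label{eq:gronwall}
|\xi(t)-\gamma(s(t))|\le\OO(\delta+\eps t)\exp\Big(L\int_0^tz\Big)=\OO(\delta+\eps t)
\end{equation}
as long as $s(t)\le S+\eta$ and $\xi$ stays in that neighborhood. For $t\le\eps^{-1/2}$ the right side is $o(1)$. During this time, therefore, $\xi$ does not leave the neighborhood. Nor does $s$ reach $S+\eta$, because $z>0$ while $\gamma(S+\eta)$ has height at most $-2c\eta$.

As $s$ increases through the three intervals above, we have in turn
\[
\dot z\ge cz,\qquad \dot s=z\ge c,\qquad \dot z\le-cz.
\]
Since $z$ is bounded and $z(0)\ge\eps^2$, the first stage lasts $\OO(|\log\eps|)$. The second lasts $\OO(1)$, and the third brings $z$ down to $\eps^2$ in time $\OO(|\log\eps|)$. Up to that moment \eqref{eq:gronwall} is $\OO(\delta)$. At that moment $\gamma(s)$ has height $\OO(\delta)$, so $s=S+\OO(\delta)$.
\end{proof}

\subsection{Slow formulation}

We first locate the exit points. The functions $F$ and $W$ decrease strictly for $y<0$ and increase strictly for $y>0$, and $F(0)=W(a)=0$. For $y>0$,
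\[
\frac{F(y)}{u_M}-\frac{F(a)}{u_m}\le W(y)\le\frac{F(y)}{u_m}-\frac{F(a)}{u_M}.
\]
Equality holds on the left for the control \eqref{eq:max}, and on the right for the exchanged control. By (d), every control thus has exactly one exit point, and the extreme ones are given by
\begin{equation}\label{eq:extreme}
F(\Pmin(a))=\frac{u_m}{u_M}F(a),\qquad F(\Pmax(a))=\frac{u_M}{u_m}F(a).
\end{equation}
In particular, $\Pmin$ and $\Pmax$ are decreasing. The next lemma, with $\rho=\eps$, completes the proof of (ii).

\begin{lemma}\label{lem:slow}
Let $a$ range over a compact subset of $Y_-$, and let $\rho\in\{\eps,\delta\}$. Consider a process that starts from $a$ at slow time $\sigma$ and exits at $b$ at slow time $\tilde\sigma$. Suppose that an orbit of \eqref{eq:model} with the same control $U(\tau)$ is at $(a+\OO(\rho),\eps^2)$ at slow time $\sigma+\OO(\rho)$. Then it stays below the line $z=\eps^2$, with $y$ increasing, until it returns to the line at slow time $\tilde\sigma+\OO(\rho)$, with $y=b+\OO(\rho)$.
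\end{lemma}

\begin{proof}
Call the process $(\bar y,\bar w)$ and prolong it slightly at both ends. By \eqref{eq:extreme}, $b$ lies in a compact subset of $Y_+$. So there are $\eta,c>0$, independent of $a$ and $U$, such that
\[
f_0(\bar y)\le-c\ \text{ for }|\tau-\sigma|\le\eta,\qquad f_0(\bar y)\ge c\ \text{ for }|\tau-\tilde\sigma|\le\eta.
\]
Between these two intervals $\bar w\le-c\eta$, since $\bar w$ first decreases and then increases.

Put $w=\eps\log(z/\eps^2)$. While $w\le0$ we have $z/\eps\le\eps$, so \eqref{eq:model} becomes
\begin{equation}\label{eq:slow}
y'=U(\tau)g_0(y)+\OO(\eps),\qquad w'=f_0(y)+\OO(\eps).
\end{equation}
Comparing with \eqref{eq:limit} by Gronwall's inequality gives $(y,w)=(\bar y,\bar w)+\OO(\rho)$ as long as $w\le0$ and $\tau\le\tilde\sigma+\eta$. Hence $w$ decreases until $\sigma+\eta$ and stays negative until $\tilde\sigma-\eta$. It must vanish before $\tilde\sigma+\eta$, when $\bar w\ge c\eta$. At the first such zero $\bar w=\OO(\rho)$, so $\tau=\tilde\sigma+\OO(\rho)$ and $y=b+\OO(\rho)$.
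\end{proof}

\begin{remark}
By \eqref{eq:slow}, $\mathrm dw/\mathrm dy=f_0/(Ug_0)+\OO(\eps)$. So the formula for the exit point in (ii) also holds if $U$ is regarded as a function of the $y$-coordinate of the true orbit. The threshold $\eps^2$ can be replaced throughout by any fixed positive multiple of it.
\end{remark}

\subsection{Unified formulation}

Let $b_k^{\max}$ and $b_k^{\min}$ be the exit points obtained from $y_\infty$ by always using $\Pmax$ and always using $\Pmin$, respectively. Since these maps and $\Pf$ are decreasing, induction gives
\begin{equation}\label{eq:bounds}
b_k^{\min}\le b_k\le b_k^{\max}\qquad\text{for every strategy.}
\end{equation}
Thus, for each $k$, the points $a_k$ and $b_k$ lie in compact subsets of $Y_-$ and $Y_+$ that do not depend on the control.

\begin{proof}[Proof of (i)]
A control $U(\tau)$, $\tau\ge0$, generates successive processes on intervals $[\sigma_{k-1},\sigma_k]$, with $\sigma_0=0$. By Lemma \ref{lem:fast}, the true orbit arrives at $(a_1+\OO(\delta),\eps^2)$ at slow time $\OO(\delta)$. Suppose that it is at $(a_k+\OO(\delta),\eps^2)$ at slow time $\sigma_{k-1}+\OO(\delta)$. Lemma \ref{lem:slow} takes it to $(b_k+\OO(\delta),\eps^2)$ at slow time $\sigma_k+\OO(\delta)$. Lemma \ref{lem:fast}, with $s_0=0$, then takes it to $(a_{k+1}+\OO(\delta),\eps^2)$ in a further slow time $\OO(\delta)$. Repeat this $n$ times. By \eqref{eq:bounds}, the constants do not depend on $U$.
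\end{proof}

We number the fast flows so that the $k$th follows the $k$th slow passage. The proof shows that, for $1\le k\le n$,
\begin{equation}\label{eq:track}
\text{the $k$th fast flow occurs at slow time $\sigma_k+\OO(\delta)$ and has height $H(b_k)+\OO(\delta)$.}
\end{equation}

\section{Minimum-time problems}\label{sec:control}

\subsection{Optimal control of one process}

\begin{proof}[Proof of (iii)]
On $[a,b]$, put $\mathrm d\mu=\mathrm dy/g_0$ and write $1/U=(1-\varphi)/u_M+\varphi/u_m$ with $0\le\varphi\le1$. By \eqref{eq:process}, we must minimize $\int\varphi\dd\mu$ subject to
\[
\int f_0\,\varphi\dd\mu=D,\qquad D=\frac{u_m}{u_M-u_m}\big(F(a)-F(b)\big).
\]
By \eqref{eq:extreme}, the assumption on $b$ says that $-F(a)\le D\le F(b)$. Let $p=f_0$ if $D\ge0$, and $p=-f_0$ otherwise. The constraint becomes $\int p\varphi\dd\mu=|D|$, where $|D|\le\int_{\{p>0\}}p\dd\mu$. The least $\lambda\ge0$ that satisfies the first of the inequalities
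\[
\int_{\{p>\lambda\}}p\dd\mu\le|D|\le\int_{\{p\ge\lambda\}}p\dd\mu
\]
therefore satisfies the second as well. So the constraint is met by a function $\varphi^*$ equal to $1$ on $\{p>\lambda\}$, to $0$ on $\{p<\lambda\}$, and to a suitable constant in $[0,1]$ on $\{p=\lambda\}$. For any $\varphi$ that meets the constraint,
\[
\lambda\int(\varphi-\varphi^*)\dd\mu=\int(\lambda-p)(\varphi-\varphi^*)\dd\mu=\int|\lambda-p|\,|\varphi-\varphi^*|\dd\mu.
\]
Let $\Phi=\{p\ne\lambda\}$, which contains $[a,0)$ or $(0,b]$. If $\lambda>0$, the identity shows that $\varphi^*$ is optimal, and that $\varphi$ is optimal exactly when $\varphi=\varphi^*$ almost everywhere on $\Phi$. If $\lambda=0$, then $\Phi$ has full measure, and the identity shows that $\varphi^*$ is the only admissible function. In both cases $\varphi^*\in\{0,1\}$ on $\Phi$, which means $U\in\{u_M,u_m\}$.
\end{proof}

\subsection{Reachable targets}

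\begin{proof}[Proof of (iv)]
If a strategy with $n$ processes reaches $\hat z$, then $H(b_n^{\max})\ge H(b_n)\ge\hat z$ by \eqref{eq:bounds} and Lemma \ref{lem:maps}. So the iteration of $\Pf\circ\Pmax$, which is itself a strategy, reaches $\hat z$ with at most $n$ processes.
\end{proof}

\subsection{Existence of an optimal strategy}

From now on $\hat z$ is reachable. For $M\ge N$, let $T_M$ be the infimum of the times of the strategies that reach $\hat z$ with at most $M$ processes.

\begin{proof}[Proof of (v).1]
Take a minimizing sequence. Along a subsequence, the number $n\le M$ of processes is constant and, by \eqref{eq:bounds}, each exit point converges in $Y_+$. By Lemma \ref{lem:maps} the entry points converge too, and the limits satisfy $a_{k+1}=\Pf(b_k)$ and $H(b_n)\ge\hat z$.

Extend the controls $U_k(y)$ by the value $u_M$ to a common compact interval. Along a further subsequence, each $1/U_k$ converges weakly in $L^2$ to a function with values in $[1/u_M,1/u_m]$. The two integrals over $[a,b]$ in \eqref{eq:process} are linear in $1/U$, with bounded integrands and converging endpoints, so they pass to the limit. The limit is therefore a strategy that reaches $\hat z$ in time $T_M$. Each of its processes is a fastest one between its endpoints, since otherwise we could replace it and save time.
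\end{proof}

\begin{lemma}\label{lem:spiral}
In a strategy that attains $T_M$, the entry points satisfy $a_1>a_2>\dots>a_n$.
\end{lemma}

\begin{proof}
We claim that, for $k<n$,
\begin{equation}\label{eq:claim}
a_{k+1}\ge a_k\quad\Longrightarrow\quad b_{k+1}<b_k.
\end{equation}
Otherwise $a_k\le a_{k+1}<0<b_k\le b_{k+1}$. Let the two processes be the graphs of $W_k\le0$ and $W_{k+1}\le0$. The difference $W_k-W_{k+1}$ is nonpositive at $a_{k+1}$ and nonnegative at $b_k$, so it vanishes at some $q\in[a_{k+1},b_k]$. Use $U_k$ on $[a_k,q]$ and $U_{k+1}$ on $(q,b_{k+1}]$. This is a single process from $a_k$ to $b_{k+1}$. It saves the time spent by the first process on $[q,b_k]$ and by the second on $[a_{k+1},q]$, which contradicts optimality. This proves \eqref{eq:claim}.

In turn, $b_{k+1}<b_k$ gives $a_{k+2}>a_{k+1}$, since $\Pf$ is decreasing. So if $a_{k+1}\ge a_k$ for one $k$, the same holds for all later ones, and $b_n<b_{n-1}$. Then $H(b_{n-1})\ge H(b_n)\ge\hat z$, and the last process can be dropped. This again contradicts optimality.
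\end{proof}

\begin{proof}[Proof of (v).2]
By Lemma \ref{lem:spiral}, every process of a strategy attaining $T_M$ crosses $[y_\infty,0]$. It therefore lasts at least
\[
\tau_*=\int_{y_\infty}^0\frac{\dd y}{u_Mg_0(y)}>0.
\]
Since $T_M\le T_N$, the strategy has at most $M_*=\lfloor T_N/\tau_*\rfloor$ processes, whatever $M$ is. Hence $T_M=T_{M_*}$ for all $M\ge M_*$, and a strategy attaining $T_{M_*}$ is optimal among all strategies.
\end{proof}

\subsection{Back to positive $\eps$}\label{sec:eps}

We use Filippov's theorem in the following form \cite{Filippov}, \cite[Section 9.2]{Cesari}. Consider $\dot\xi=A(\xi)+u(t)B(\xi)$, with $A,B$ continuous and with measurable controls valued in a compact interval. If two points are joined by an orbit contained in a compact set $K$, then there is a fastest such orbit.

\begin{proof}[Proof of (vi)]
An optimal strategy has $\sigma_n=T$ and $H(b_n)\ge\hat z$, so the first assertion follows from \eqref{eq:track}.

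For the converse, put $n=M$ in the case of (v).1. In the case of (v).2, fix $n$ with $n\tau_*>T$. Take $C$ larger than the constants in \eqref{eq:track} for this $n$. Suppose that an orbit first attains the height $\hat z+C\delta$ at slow time $\theta$. For small $\eps$, this happens neither during the initial fast flow nor during a slow passage. If it happens during the $k$th fast flow with $k\le n$, then \eqref{eq:track} gives $H(b_k)\ge\hat z$. Hence $\sigma_k\ge T$ and $\theta\ge T-C\delta$. This settles the case of (v).1.

In the case of (v).2, we first replace the orbit by a fastest one with the same endpoints inside the compact set that it traces up to time $\theta$. This does not increase $\theta$, and the final point is still the unique highest one. The new orbit is injective, because a loop could be cut out. By the previous paragraph, we may assume that it completes its $n$th fast flow before time $\theta$.

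Let $a_k^\eps$ be its entry points on the line $z=\eps^2$. We claim that $a^\eps_{k+1}<a^\eps_k$ for $k\le n$. Otherwise $a_k^\eps<a_{k+1}^\eps<0$ for some $k$, by injectivity. The $k$th slow passage, the $k$th fast flow and the segment $I=[a_k^\eps,a_{k+1}^\eps]\times\{\eps^2\}$ then form a Jordan curve. Its interior contains the region between the slow passage and the line, so along $I$ the interior lies below and the exterior above. On $I$ we have $\dot z=zf<0$ for every control. Thus the orbit enters the interior at $(a_{k+1}^\eps,\eps^2)$ and cannot leave through $I$. By injectivity it cannot leave through the rest of the curve. It therefore never rises above the $k$th fast flow, which contradicts the fact that its final point is the highest.

By the claim and (i), each of the first $n$ slow passages starts at some $y\le y_\infty+\OO(\delta)$, and so lasts at least $\tau_*-\OO(\delta)$. Hence $\theta\ge n\tau_*-\OO(\delta)>T$ for small $\eps$.
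\end{proof}

All parts of Theorem \ref{thm:main} are now proved.

\appendix
\section{Two examples concerning the assumptions}\label{app}

In both examples $\Delta=\mathbb R\times[0,+\infty)$ and $g=1$, and the fast orbits are arcs of the parabolas $z+y^2/2=\text{const}$. So (c) holds with $\Pf(b)=-b$.

\medskip\noindent\textbf{Exit points need not exist.} Take $h=-e^{-y}$ and $f=ye^{-y}$. Then (a)--(c) hold and $F(y)=1-(1+y)e^{-y}$. This function is less than $1$ for $y>0$ and tends to $+\infty$ as $y\to-\infty$. If $F(a)\ge u_M/u_m$, then \eqref{eq:process} has no positive solution for any control.

\medskip\noindent\textbf{Pointwise differentiability is not enough.} Take $h=-1$, $u\equiv1$ and $f=y+y^2\tanh(\eps/y^4)$, with $f=0$ at $y=0$. This function is differentiable everywhere, and $f=y+\OO(\eps^{1/2})$. Below the line $z=\eps^2$ we have $y'=1+\OO(\eps)$ and $w'=f$. So the true exit point $b^\eps$ tends to $|a|$ and satisfies $\int_a^{b^\eps}f\dd y=\OO(\eps)$. The substitution $y=\eps^{1/4}x$ gives
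\[
\frac{a^2-(b^\eps)^2}{2}\sim\eps^{3/4}\int_{\mathbb R}x^2\tanh(x^{-4})\dd x.
\]
The error in (ii) is thus of order $\eps^{3/4}$ and not $\OO(\eps)$.

\end{document}
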